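\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}
\usepackage[inline]{enumitem}

\newcommand{\T}{\mathsf{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\given}{\,\vert\,}
\newcommand{\suff}{\succcurlyeq}
\newcommand{\sigx}{\Sigma_{X|M}}
\newcommand{\sigy}{\Sigma_{Y|M}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Blackwell Sufficiency via a Single Identity\\for Multivariate Gaussians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An observation $X$ of a message $M$ is Blackwell sufficient for another observation $Y$ if $Y$ can be simulated from $X$ without knowing $M$. For linear Gaussian observations with nonsingular noise covariances, this happens exactly when the difference of the two Fisher information matrices is positive semidefinite. The criterion goes back to Hansen and Torgersen, and it is the main theorem in Venkatesh and Schamberg's study of Gaussian partial information decompositions. The usual proofs combine two separate tools: a matrix factorization or the theory of sufficient statistics for one implication, and a monotonicity theorem such as data processing for the other. We give a self-contained proof that uses none of these. Multiplying the definition of Blackwell sufficiency by an exponential turns it into an identity for a moment generating function. One implication then follows by adding independent Gaussian noise, and the other from $\cosh \ge 1$. The dimensions and the ranks of the gain matrices are arbitrary.
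\end{abstract}

\section{Introduction}

Blackwell sufficiency~\cite{blackwell} formalizes when one observation $X$ of a message $M$ is at least as useful as another observation $Y$. It matters for partial information decompositions (PIDs) because it gives a meaning to \emph{unique} information: $Y$ should have none precisely when it can be simulated from $X$~\cite{bertschinger}.

As an illustration, let $M=[M_1,M_2]$, $X=[M_1+Z_1,\,M_2+Z_2]$ and $Y=a(M_1+M_2)+Z_3$, where all $M_i$ and $Z_i$ are independent standard Gaussians. If $2a^2\le 1$, we can simulate $Y$ by adding noise of variance $1-2a^2$ to $a(X_1+X_2)$. If $2a^2>1$, this recipe fails, and in fact so does every other, linear or not. A general criterion has to supply both the construction and the impossibility argument.

Venkatesh and Schamberg~\cite[Thm.~2]{vs} prove such a criterion for Gaussian vectors with nonsingular noise covariances, building on work on broadcast channels~\cite{gerdes,shang}. They use it to extend a result of Barrett~\cite{barrett} from scalar messages to those vector messages for which the criterion holds. In statistics, the criterion was established by Hansen and Torgersen~\cite{ht}. More recently, Kolchinsky~\cite{kolchinsky} extended it to observations whose posteriors are Gaussian with constant covariance. Gaussian simulating channels also enter the closed-form PID of Sheelo et al.~\cite{sheelo}.

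Our contribution is a simpler proof of this known criterion.
\begin{enumerate*}[label=(\arabic*)]
\item In Section~\ref{sec_identity}, we reduce both implications to one identity. The complete proof is Appendix~\ref{app_proof}.
\item In Section~\ref{sec_consequences}, we read off a description of all simulating channels, and recover the extension of Barrett's result.
\end{enumerate*}
Section~\ref{sec_comparison} compares the argument with earlier ones and credits the ideas it shares with them. Section~\ref{sec_summary} closes with open questions.

\section{Introduction to Blackwell Sufficiency and the Gaussian Criterion}

Let $M$, $X$ and $Y$ be centered, jointly Gaussian vectors of dimensions $d_M$, $d_X$ and $d_Y$. Following~\cite{vs}, for $m\in\R^{d_M}$ we write
\begin{align}
P_{X|M}(\cdot\given m)&=\N(H_Xm,\,\sigx), \label{eq_x}\\
P_{Y|M}(\cdot\given m)&=\N(H_Ym,\,\sigy). \label{eq_y}
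\end{align}
A \emph{channel} is any Markov kernel, with or without a density. For symmetric matrices, $\suff$ denotes the positive semidefinite order.

\begin{definition}[Blackwell sufficiency] \label{def_bs}
A channel $P_{Y'|X}$ \emph{simulates} $Y$ if
\begin{equation} \label{eq_def}
\int P_{Y'|X}(B\given x)\,P_{X|M}(dx\given m)=P_{Y|M}(B\given m)
\end{equation}
for all $m\in\R^{d_M}$ and all Borel sets $B\subseteq\R^{d_Y}$. We write $X\suff_M Y$ if such a channel exists.
\end{definition}

The criterion compares the Fisher information matrices
\begin{equation}
J_X\coloneqq H_X^\T\sigx^{-1}H_X,\qquad J_Y\coloneqq H_Y^\T\sigy^{-1}H_Y.
\end{equation}

\begin{theorem}[Gaussian criterion~\cite{ht,gerdes,vs}] \label{thm_main}
Suppose that $\sigx$ and $\sigy$ in \eqref{eq_x}--\eqref{eq_y} are nonsingular. Then $X\suff_M Y$ if and only if $J_X\suff J_Y$.
\end{theorem}

\begin{remark}
Nonsingular noise is the standing assumption of~\cite[Rem.~3]{vs}, and we keep it throughout. The matrices $H_X$ and $H_Y$ may have any rank, and $X$ and $Y$ may be dependent given $M$.
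\end{remark}

\section{Main Results}

\subsection{What Does Simulation Require at $m=0$?}
\label{sec_identity}

Definition~\ref{def_bs} involves one distribution for each message. Our approach is to express all of these conditions in terms of the single distribution at $m=0$. Put $\Delta\coloneqq J_X-J_Y$, and define the \emph{scores}
\begin{equation}
s_X(x)\coloneqq H_X^\T\sigx^{-1}x,\qquad s_Y(y)\coloneqq H_Y^\T\sigy^{-1}y.
\end{equation}
Both take values in $\R^{d_M}$, so they can be subtracted even when $d_X\ne d_Y$. Given any channel $P_{Y'|X}$, let
\begin{equation}
W\coloneqq s_X(X)-s_Y(Y').
\end{equation}
We write $\E_0$ for expectation at $m=0$, that is, when $X\sim\N(0,\sigx)$ and $Y'$ is the output of the channel on input $X$.

\begin{lemma}[The definition, rewritten] \label{lem_identity}
For the model \eqref{eq_x}--\eqref{eq_y} with nonsingular noise, a channel $P_{Y'|X}$ simulates $Y$ if and only if, for all $m$ and all Borel $B$,
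\begin{equation} \label{eq_key}
\E_0\bigl[\ind_B(Y')\,e^{m^\T W}\bigr]=P_{Y|M}(B\given 0)\;e^{m^\T\Delta m/2}.
\end{equation}
\end{lemma}

The proof of Theorem~\ref{thm_main} has three steps, which are carried out in Appendix~\ref{app_proof}:
\begin{enumerate}[label=\Alph*), leftmargin=*]
\item Equation~\eqref{eq_key} is \eqref{eq_def} with both sides reweighted by the same positive function. This proves Lemma~\ref{lem_identity}.
\item If $\Delta\suff0$, adding independent $\N(0,\Delta)$ noise to the score of $Y$ gives the law of the score of $X$ at $m=0$. Running this step backwards defines a channel that satisfies~\eqref{eq_key}.
\item If \eqref{eq_key} holds, then $e^{m^\T\Delta m/2}=\E_0[\cosh(m^\T W)]\ge1$ for every $m$, so $\Delta\suff0$.
\end{enumerate}

\subsection{Consequences for Simulating Channels and PIDs}
\label{sec_consequences}

The statements in this subsection are proved in Appendix~\ref{app_misc}. Since Lemma~\ref{lem_identity} applies to each channel separately, it identifies all the channels that work, including nonlinear ones.

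\begin{corollary}[All simulating channels] \label{cor_all}
In the setting of Theorem~\ref{thm_main}, let $J_X\suff J_Y$. A channel simulates $Y$ if and only if, at $m=0$, the vectors $Y'$ and $W$ are independent with laws $\N(0,\sigy)$ and $\N(0,\Delta)$.
\end{corollary}

\begin{remark} \label{rem_explicit}
The channel in step (B) can be taken to be $\N(Tx,\Sigma_T)$, where
\begin{equation} \label{eq_explicit}
\begin{aligned}
T&=H_YJ_X^{+}H_X^\T\sigx^{-1},\\
\Sigma_T&=\sigy-H_YJ_X^{+}H_Y^\T,
\end{aligned}
\end{equation}
and $J_X^+$ is the Moore--Penrose inverse. Comparing means and covariances in \eqref{eq_def} gives $H_Y=TH_X$ and $\sigy\suff T\sigx T^\T$. So the factorization that~\cite{vs} imports from~\cite{shang} comes out of our proof as a by-product.
\end{remark}

A bivariate PID splits $I(M;(X,Y))$ into four non-negative parts $UI_X$, $UI_Y$, $RI$ and $SI$, subject to
\begin{equation} \label{eq_pid}
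I(M;X)=UI_X+RI,\quad I(M;Y)=UI_Y+RI.
\end{equation}
It is called \emph{Blackwellian}~\cite{vs} if $UI_Y=0$ is equivalent to $X\suff_M Y$, and likewise with $X$ and $Y$ exchanged.

\begin{corollary}[{\cite[Cor.~3]{vs}}] \label{cor_pid}
In the setting of Theorem~\ref{thm_main}, suppose that $J_X\suff J_Y$ or $J_Y\suff J_X$, as is always the case for scalar $M$. Then every Blackwellian PID has $RI=\min\{I(M;X),I(M;Y)\}$.
\end{corollary}

\begin{remark} \label{rem_ae}
Some authors require \eqref{eq_def} only for $P_M$-almost every $m$. If the covariance of $M$ is nonsingular, Theorem~\ref{thm_main} holds under that convention too.
\end{remark}

\section{Comparison with Earlier Proofs}
\label{sec_comparison}

We know of four earlier routes to Theorem~\ref{thm_main}.
\begin{enumerate}[label=(R\arabic*), leftmargin=*]
\item \emph{Broadcast channels.} The proof in~\cite{vs}, which follows~\cite{gerdes}, first relates Blackwell sufficiency to stochastic degradedness. It obtains the channel from a factorization lemma quoted from~\cite{shang}. Its converse uses data processing, the log-determinant formula for mutual information, a determinant identity and a rank-one prior.

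\item \emph{Contractions.} Route (R1) can be shortened by standard means. After whitening, one checks that $H_Xm\mapsto H_Ym$ is well defined and contractive, and extends it to a contraction $T$ on the whole space. This is Douglas's lemma~\cite{douglas}. One then passes from $I\suff T^\T T$ to $I\suff TT^\T$ and adds the missing noise. For the converse, one computes the Kullback--Leibler divergence or Fisher information and invokes its monotonicity under channels (see~\cite{goel}).

\item \emph{Sufficient statistics.} The classical statistical argument (see~\cite{ht,torgersen}) supplements $Y$ with a conditionally independent observation whose information matrix is $\Delta$. This pair and $X$ have sufficient statistics with the same laws, and an experiment is equivalent to its sufficient statistic. The converse again needs a separate monotonicity argument.

\item \emph{Posterior covariances.} Kolchinsky's more general theorem~\cite[Thm.~1]{kolchinsky} compares $\Sigma_{M|X}$ with $\Sigma_{M|Y}$. Once it is proved, one reaches Theorem~\ref{thm_main} through the identity $\Sigma_{M|X}^{-1}=\Sigma_M^{-1}+J_X$ and the fact that inversion reverses the matrix order.
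\end{enumerate}

Routes (R2) and (R3) are the simplest we know. Both are brief once their tools are granted, but each needs one tool for the construction and another for the converse. Our saving is that a single substitution into the definition replaces both tools. Beyond that substitution, we use only the basic rules for Gaussian vectors: linear images, independent sums, conditioning and the moment generating function. No information measure is evaluated and no monotonicity theorem is invoked. The construction has no matrix inequality to verify, and singular $J_X$ needs no separate treatment.

The ideas behind the argument have classical precedents. The channel in step (B) is the one that (R3) produces, although we verify it differently. Corollary~\ref{cor_all} is a Gaussian, channel-by-channel form of the convolution criterion for comparing exponential families, associated with Ehm and M\"uller~\cite{ehm} and with Janssen (see~\cite{torgersen}). Changing measure to a base point and then factorizing a transform is also the idea of Bickel's proof of H\'ajek's convolution theorem, presented in~\cite{roussas}.\footnote{Our descriptions of the arguments in~\cite{ht,torgersen,ehm,roussas} are from memory. None of our proofs depends on them.} What we add is the use of \eqref{eq_key} as an exact restatement of the definition, from which both halves of Theorem~\ref{thm_main} follow directly.

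\section{Summary and Open Questions}
\label{sec_summary}

For linear Gaussian observations with nonsingular noise, a simulating channel must split the score of $X$ at $m=0$ into the score of its output and an independent Gaussian remainder. The remainder has covariance $J_X-J_Y$, and simulation is possible exactly when this is a valid covariance matrix.

Our argument concerns exact simulation only. When $J_X-J_Y$ is indefinite, can the extent to which \eqref{eq_key} fails be used to evaluate the deficiency studied in~\cite{vs}? Is there an equally direct identity for singular noise, where the density ratio that we start from may not exist?

\clearpage
\onecolumn
\appendices

\section{Proof of Theorem~\ref{thm_main}}
\label{app_proof}

\begin{proof}[Proof of Lemma~\ref{lem_identity}]
Fix $m$. Expanding the square in the Gaussian density gives
\begin{equation} \label{eq_tilt}
P_{X|M}(dx\given m)=e^{m^\T s_X(x)-m^\T J_Xm/2}\,P_{X|M}(dx\given0),
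\end{equation}
and the same holds for $Y$. Equation~\eqref{eq_def} says that two measures in $y$ are equal. Multiply both by the positive function $g(y)\coloneqq e^{m^\T J_Xm/2-m^\T s_Y(y)}$. This gives an equivalent equation, since multiplying by $1/g$ undoes it. By \eqref{eq_tilt}, the two sides become
\begin{align*}
\iint\ind_B(y)\,g(y)\,P_{Y'|X}(dy\given x)\,P_{X|M}(dx\given m)&=\E_0\bigl[\ind_B(Y')\,e^{m^\T W}\bigr],\\
\int\ind_B(y)\,g(y)\,P_{Y|M}(dy\given m)&=P_{Y|M}(B\given0)\;e^{m^\T\Delta m/2},
\end{align*}
which are the two sides of~\eqref{eq_key}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
$(\Leftarrow)$ Let $\Delta\suff0$. Take independent vectors $Y_0\sim\N(0,\sigy)$ and $W_0\sim\N(0,\Delta)$, and define
\begin{equation} \label{eq_channel}
S\coloneqq s_Y(Y_0)+W_0,\qquad P_{Y'|X}(\cdot\given x)\coloneqq P_{Y_0|S}\bigl(\cdot\given s_X(x)\bigr).
\end{equation}
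The vector $S$ is centered Gaussian with covariance $J_Y+\Delta=J_X$, and so is $s_X(X)$ at $m=0$. Hence, at $m=0$, the pair $(s_X(X),Y')$ has the law of $(S,Y_0)$, and therefore $(W,Y')$ has the law of $(W_0,Y_0)$. By independence, for all $m$ and $B$,
\begin{equation} \label{eq_product}
\E_0\bigl[\ind_B(Y')\,e^{m^\T W}\bigr]=\Pr(Y_0\in B)\;\E\bigl[e^{m^\T W_0}\bigr]=P_{Y|M}(B\given0)\;e^{m^\T\Delta m/2}.
\end{equation}
This is \eqref{eq_key}, so $X\suff_M Y$.

$(\Rightarrow)$ Let $P_{Y'|X}$ simulate $Y$. Take $B=\R^{d_Y}$ in \eqref{eq_key}, and average the equations for $m$ and $-m$:
\begin{equation} \label{eq_cosh}
e^{m^\T\Delta m/2}=\E_0\bigl[\cosh(m^\T W)\bigr]\ge1.
\end{equation}
Thus $m^\T\Delta m\ge0$ for every $m$, that is, $J_X\suff J_Y$.
\end{proof}

\section{Derivations of the Corollaries and Remarks}
\label{app_misc}

\subsection{Proof of Corollary~\ref{cor_all}}

If $(Y',W)$ has the stated law, then \eqref{eq_product} holds, so the channel simulates $Y$ by Lemma~\ref{lem_identity}. Conversely, assume \eqref{eq_key}. Setting $m=0$ gives $Y'\sim\N(0,\sigy)$. For any $B$ of positive probability, \eqref{eq_key} then says that the moment generating function of $W$ given $\{Y'\in B\}$ is $e^{m^\T\Delta m/2}$. An everywhere finite moment generating function determines the law, so this conditional law is $\N(0,\Delta)$. It does not depend on $B$, so $W$ is independent of $Y'$. \qed

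\subsection{Explanation of Remark~\ref{rem_explicit}}

We write out the conditional distribution in \eqref{eq_channel}, allowing $J_X$ to be singular. We have $\E[SS^\T]=J_X$ and $\E[Y_0S^\T]=H_Y$. Put $C\coloneqq H_YJ_X^+$. Almost surely $S$ lies in the range of $J_X$, so $S^\T=S^\T J_X^+J_X$. Multiplying by $Y_0$ and taking expectations gives $H_Y=CJ_X$. Hence $Y_0-CS$ is uncorrelated with $S$, and by joint Gaussianity it is independent of $S$. Its covariance is $\sigy-CJ_XC^\T=\Sigma_T$. We may therefore take $P_{Y_0|S}(\cdot\given s)=\N(Cs,\Sigma_T)$, and substituting $s=s_X(x)$ gives~\eqref{eq_explicit}.

\subsection{Proof of Corollary~\ref{cor_pid}}

By symmetry, assume $J_X\suff J_Y$. Theorem~\ref{thm_main} gives $X\suff_M Y$, so $UI_Y=0$. Then \eqref{eq_pid} gives $RI=I(M;Y)$ and $I(M;X)-I(M;Y)=UI_X\ge0$. Thus $RI$ is the smaller of the two mutual informations. When $M$ is scalar, $J_X$ and $J_Y$ are real numbers, so they are always comparable. \qed

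\subsection{Explanation of Remark~\ref{rem_ae}}

The channel \eqref{eq_channel} works for every $m$, so only $(\Rightarrow)$ needs attention. The proof of Lemma~\ref{lem_identity} treats each $m$ separately, so \eqref{eq_cosh} holds whenever \eqref{eq_def} holds at both $m$ and $-m$. If $M$ has nonsingular covariance and \eqref{eq_def} holds $P_M$-almost everywhere, the complement of this set of messages is Lebesgue-null. Hence $m^\T\Delta m\ge0$ on a dense set, and by continuity everywhere.

\end{document}
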